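# Optimal Support Size and Best-Response Complexity of Robust Mixed Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

The GP-MRO algorithm of Sessa et al. (2020) builds a robust mixed strategy from $T$ best responses. Against $m$ parameter values, its optimization error is $O(\sqrt{\log(m)/T})$. We determine how far this can be reduced for objectives of RKHS norm at most $B$. For product kernels and $T\le m/4$, the optimal error is
$$\Theta\Big(B\,T^{-3/2}\sqrt{\min\{T,\log(m/T)\}}\Big).$$
A new cutting-plane algorithm attains this rate with $T$ best responses, and no strategy with $T$ atoms does better in the worst case. The number of atoms and best responses needed for accuracy $\epsilon$ thus falls from $\log(m)/\epsilon^2$ to $(B/\epsilon)^{2/3}(\log m)^{1/3}$, in every dimension. For a Matérn-$\nu$ kernel on $p$ decision variables and $q$ uncertain variables, the optimal exponent of $1/T$ is $3/2+\nu/\min\{p,q\}$. Uniform strategies, such as those returned by GP-MRO, cannot improve on $1/T$.

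## 1 Introduction

Randomizing a decision can greatly improve its worst-case expected reward. It also has a cost, since each action in the support must be found, stored and made ready for deployment. Finding one usually means solving a non-convex maximization problem.

Sessa et al. (2020) study such strategies for an unknown objective in a reproducing kernel Hilbert space (RKHS). After $T$ rounds, their algorithm GP-MRO has error at most
$$\sqrt{\frac{\log m}{2T}}+4\beta_T\sqrt{\frac{\lambda\gamma_T}{T}},\tag{1}$$
where $\gamma_T$ is the information gain, $\beta_T$ a confidence width and $\lambda$ a regularizer. Here $T$ counts three resources at once: noisy evaluations, best responses and atoms. Their driving application shows that these can differ widely. About 8,000 scenarios share 136 evaluations, but each scenario needs its own best responses and its own stored strategy.

In this paper, we find the optimal dependence on the last two resources. The first term of (1) makes no use of the RKHS assumption. For product kernels, which include the squared exponential (SE) kernel, we show that the assumption is worth a full factor of $T$.

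**Related work.** The first term of (1) comes from the multiplicative weights method of Chen et al. (2017). For general bounded payoffs and large $m$, order $\log(m)/\epsilon^2$ atoms are necessary (Althöfer, 1994; Klein and Young, 2015). Every such payoff $f$ has norm at most one for the kernel $f\otimes f$, so any improvement must use the structure of the kernel.

The closest results give rates of order $1/T$. Dadush et al. (2018) and Reis and Rothvoss (2022) reduce sparse approximation to vector balancing. With the theorem of Banaszczyk (1998), this gives $T$-atom strategies of error $O(B\sqrt{\log m}/T)$ when each row $f(x,\cdot)$ has RKHS norm at most $B$. Bullins et al. (2026) obtain the oracle rate $\widetilde O(1/T)$ for Euclidean-Lipschitz optimization over an $\ell_1$-ball. Martínez-Rubio and Guzmán (2026) attain it using Steiner points of nested sets. A bound on individual rows cannot give more (Theorem 3(d)). We use the further fact that all rows lie in one unknown Hilbert–Schmidt ellipsoid. The $\widetilde O(\epsilon^{-2/3})$ bound of Karmarkar et al. (2026) concerns a different oracle, which returns two-sided matrix-vector products.

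Our algorithm draws on the center-of-gravity method (Levin, 1965; Newman, 1965), level methods (Lemaréchal et al., 1995) and determinant potentials (Cesa-Bianchi et al., 2005). Its potential extends the Wills functional; see Vitale (1996), Alonso-Gutiérrez et al. (2021) and Mourtada (2023). Disjoint bumps are a standard tool for Matérn lower bounds (Cai and Scarlett, 2021).

**Contributions.**

- We give an algorithm, CG-MRO, whose error is governed by the information gain on the decision set and a small-ball probability on the parameter set.
- We determine the optimal support size up to constants for five classes of objectives. CG-MRO attains it with one best response per atom. In one case it needs either extra input or an extra factor $\sqrt{\log T}$.
- We carry the improvement over to noisy evaluations, and show that it requires changing both the uniform output and the update of GP-MRO.

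## 2 Problem Formulation

Let $\mathcal X$ be compact, let $\Theta$ have at most $m$ elements $\theta_i$, and let $f:\mathcal X\times\Theta\to\mathbb R$ be continuous. For $w\in\Delta(\Theta)$, write $f(x,w)=\sum_iw[i]f(x,\theta_i)$. Given $w$, a *best-response oracle* returns a maximizer $x$ of $f(\cdot,w)$ and its *row* $f(x,\cdot)$. Noisy evaluations are treated in Section 3.1.1.

**Optimization goal.** The error of a mixed strategy $\mathcal P$ is
$$\operatorname{err}(\mathcal P)=\tau^*-\min_\theta\mathbb E_{x\sim\mathcal P}f(x,\theta),\qquad \tau^*=\max_{\mathcal P}\min_\theta\mathbb E_{x\sim\mathcal P}f(x,\theta).$$
We seek the smallest error achievable with $T$ atoms, and with $T$ oracle calls.

**Our Model.** We assume $\|f\|_k\le B$ for a known continuous kernel $k$, and use three standard facts.

1. Restriction to a subdomain does not increase the norm. Also, $k\preceq c^2k'$ holds exactly when $\|\cdot\|_{k'}\le c\|\cdot\|_k$ on $\mathcal H_k$.
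2. If $k=k_1k_2$, with feature maps $\phi$ on $\mathcal X$ and $\psi$ on $\Theta$, then $f(x,\theta)=\langle\phi(x),A\psi(\theta)\rangle$ for an operator with $\|A\|_{\rm HS}\le B$.
3. The Matérn-$\nu$ kernel on $\mathbb R^d$ is equivalent, up to constants in the order $\preceq$, to the kernel $k_{\nu,d}$ with spectral density $(1+|\xi|^2)^{-\nu-d/2}$. Its RKHS is the Sobolev space $H^{\nu+d/2}$.

## 3 Proposed Algorithm and Theory

CG-MRO maintains the set of adversary strategies that could still beat all earlier ones by a fixed margin. It queries a smoothed center of this set and stops when the set is empty.

Let $k_2$ be a kernel on $\Theta$ whose RKHS contains all rows. Identify this RKHS with $\mathbb R^D$, and put $\psi_i=k_2(\cdot,\theta_i)$. For a nonempty compact convex set $K\subset\mathbb R^D$, a matrix $S$ with $N$ rows, and $y\in\mathbb R^N$, define
$$F_y(z)=\tfrac12\|y-Sz\|^2+R(z),\qquad V(y)=\min_{z\in K}F_y(z).$$
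Let $z(y)$ be the minimizer. The center is $c(K,S)=\mathbb E\,z(Y)\in K$, where $Y$ has density proportional to $e^{-V}$. When $N=0$, we treat $\mathbb R^N$ as a point of unit mass.

The algorithm has two modes:

- **Mode I:** $S_1=I_D$ and $R=0$.
- **Mode II:** $S_1$ has no rows and $R(z)=\|z\|^2/2$. This mode is needed only when $m$ is exponential in $T$.

> **Algorithm 1: CG-MRO**
>
> **Input:** kernel $k_2$, scales $L,r>0$, a mode. Set $K_1=r\operatorname{conv}\{\psi_i\}$.
>
> For $t=1,2,\dots$, while $K_t\ne\emptyset$:
>
> 1. Set $c_t=c(K_t,S_t)$ and choose $w_t\in\Delta(\Theta)$ with $r\sum_iw_t[i]\psi_i=c_t$.
> 2. Obtain a best response $x_t$ to $w_t$, and set $v_t=f(x_t,\cdot)/L$.
> 3. Set $K_{t+1}=\{z\in K_1:\max_{j\le t}\langle v_j,z\rangle\le\min_{j\le t}\langle v_j,c_j\rangle-4\}$.
> 4. Append the row $v_t^\top$ to $S_t$ to form $S_{t+1}$.
>
> **Output:** a maximin strategy of the finite game restricted to the collected $x_t$.

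We count oracle calls and make no claim about the time needed to compute the centers.

### 3.1 Main result

Our bounds use the maximum information gain (Srinivas et al., 2010) and the small-ball exponent of a process $G\sim\mathrm{GP}(0,k_2)$:
$$\gamma_T(k_1,\lambda)=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\lambda^{-1}[k_1(x_i,x_j)]_{i,j}\big),$$
$$\omega(k_2,a)=-\log\mathbb P\big(\max_\theta|G(\theta)|\le a\big).$$
The following lemma says when the algorithm stops. Proofs are in the supplementary material.

**Lemma 1.** *In mode I, let $\Gamma=ra+\omega(k_2,a)$ for any $a>0$. In mode II, assume $k_2(\theta,\theta)\le1$ and let $\Gamma=r^2/2$. Suppose that all sequences $u_1,\dots,u_T$ of rows satisfy*
$$\log\det\Big(I+L^{-2}\sum_tu_tu_t^\top\Big)+\Gamma<\frac T4.\tag{2}$$
*Then CG-MRO stops within $T$ calls, and its error is at most $4L/r$.*

**Theorem 2.** *Let $\omega(k_2,a)\le T/16$, and run mode I with $r=T/(32a)$. In each case below, CG-MRO stops within $T$ calls.*

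*(i) If $\|f\|_{k_1k_2}\le B$ and $\gamma_T(k_1,\rho^2)\le T/32$, the choice $L=4\rho B/\sqrt T$ gives*
$$\operatorname{err}\le512\,B\rho a\,T^{-3/2}.$$

*(ii) If every row has $k_2$-norm at most $B$, the choice $L=4B$ gives $\operatorname{err}\le512\,Ba/T$.*

*If $k_2(\theta,\theta)\le1$, both statements hold in mode II with $a=\sqrt T/8$ and no condition on $\omega$.*

We now show that these bounds are sharp. Let $\Lambda=\min\{T,\log(m/T)\}$, and consider the following classes, with norm at most $B$ and kernels bounded by one. In the Matérn classes, $\mathcal X=[0,1]^p$ and $\Theta\subset[0,1]^q$.

| | Class | Optimal error $\epsilon_T$ |
|---|---|---|
| (a) | Product kernels on arbitrary domains | $B\sqrt\Lambda\,T^{-3/2}$ |
| (b) | Matérn-$\nu_1$ in $x$ times Matérn-$\nu_2$ in $\theta$ | $B\,T^{-3/2-\nu_1/p-\nu_2/q}$ |
| (c) | Matérn-$\nu$ in $(x,\theta)$ jointly | $B\,T^{-3/2-\nu/\min\{p,q\}}$ |
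| (d) | Stationary kernels in arbitrary dimension | $B\sqrt\Lambda\,T^{-1}$ |
| (e) | $f(x,\theta)=g(x-\theta)$, with $g$ in the Matérn-$\nu$ RKHS and $p=q$ | $B\,T^{-1-\nu/p}$ |

**Theorem 3.** *Let $1\le T\le m/4$. The constants $c,C>0$ below are universal in (a) and (d). Otherwise they depend only on the dimensions and kernel parameters.*

1. *Every instance has a strategy with at most $T$ atoms and error at most $C\epsilon_T$.*
2. *CG-MRO finds such a strategy with at most $T$ calls. In (c) with $p<q$, it is also given the Gram matrix (8) of the functions $f(\cdot,\theta_i)$. Without this matrix, its error is at most $C\epsilon_T\sqrt{\log(eT)}$.*
3. *Each class contains an instance on which every strategy with at most $T$ atoms has error at least $c\epsilon_T$.*
4. *In (a)–(c), every randomized algorithm making $T$ calls has worst-case expected error at least $c\epsilon_T$, even if it may output any distribution on $\mathcal X$.*

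In particular, $O(\min\{(B/\epsilon)^{2/3}(\log m)^{1/3},\,B/\epsilon\})$ best responses suffice for every product kernel. The lower bound in (a) already holds for the SE kernel in dimension $O(T)$. Class (e) is the perturbation model in the second synthetic experiment of Sessa et al. (2020). Class (d) is included for comparison, since its exponent is that of the earlier work discussed above.

#### 3.1.1 Learning the Objective from Noisy Evaluations

Suppose now that $f$ is observed only through evaluations with independent $\mathcal N(0,\sigma^2)$ noise. Fix $\lambda\ge1$. Take $n$ observations $y_t$, each at a point $z_t\in\mathcal X\times\Theta$ of largest posterior variance. These points do not depend on the data. Then fit
$$\hat f=\arg\min_{\|g\|_k\le B}\ \sum_{t\le n}(y_t-g(z_t))^2+\lambda\|g\|_k^2.$$

**Corollary 4.** *Let $\gamma_n=\gamma_n(k,\lambda)$ and $\beta=B+\sigma\lambda^{-1/2}\sqrt{2(\gamma_n+\log(1/\delta))}$. In the setting of Theorem 3, run CG-MRO on $\hat f$. It uses at most $T$ best responses and atoms. With probability at least $1-\delta$, its error on $f$ is at most*
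$$C\epsilon_T+4\beta\sqrt{\lambda\gamma_n/n}.$$

This keeps the statistical term of (1) and replaces the optimization term by the optimal one.

## 4 Examples

### 4.1 A hide-and-seek game

All lower bounds in Theorem 3 come from one game. Fix an integer $1\le\ell\le T$ and put $N=2\ell\lceil2T/\ell\rceil\in[4T,6T]$. Split $[N]$ into blocks of size $2\ell$. The adversary has one action $\theta_E$ for each $\ell$-element subset $E$ of a block. There are $\lceil2T/\ell\rceil\binom{2\ell}{\ell}\le T4^\ell$ such actions.

Let $b_{ij}:\mathcal X\to[0,1]$, for $i\in[N]$ and $j\in[8]$, have disjoint supports and maximum one. For $J\in[8]^N$ and $\alpha>0$, set
$$f_J(x,\theta_E)=\alpha\sum_{i\in E}b_{i,J_i}(x).$$

**Lemma 5.** *(i) On each $f_J$, every strategy with at most $T$ atoms has error at least $\alpha\ell/(6T)$. This needs only the $N$ functions $b_{i,J_i}$.*

*(ii) For uniformly random $J$ and suitable tie-breaking by the oracle, every algorithm making $T$ calls has expected error at least $\alpha\ell/(12T)$.*

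Our instances are nonnegative and bounded by $B$. For $B\le1$, they therefore also meet the range condition $f\in[0,1]$ of Sessa et al. (2020).

### 4.2 Uniform strategies and multiplicative weights

Call a strategy *$T$-uniform* if it is uniform on a list of $T$ points, with repetitions allowed.

**Proposition 6.** *(i) Every instance in class (a) has a $T$-uniform strategy with error at most $\sqrt e\,B/T$.*

*(ii) Classes (b) and (c) contain instances with $m=2$ on which every $T$-uniform strategy has error at least $cB/T$.*

*(iii) For large $T$, they contain instances with $m=2$ on which GP-MRO, with its prescribed learning rate and exact values in place of confidence bounds, selects only one action and has error at least $c/\sqrt T$.*

Part (i) is in the spirit of Banaszczyk's (1990) balancing theorem for ellipsoids. By (iii), reweighting the iterates of GP-MRO is not enough to improve its rate.

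## 5 Conclusion

Product structure improves the optimal error of a $T$-atom robust strategy from $T^{-1/2}$ to $T^{-3/2}$, and one best response per atom attains this rate. Smoothness improves the exponent further. We leave open whether the factor $\sqrt{\log T}$ is needed in class (c) when $p<q$ and only the oracle is available.

## References

- Abbasi-Yadkori (2012). *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, Alberta.
- Alonso-Gutiérrez, Hernández Cifre, Yepes Nicolás (2021). Further inequalities for the (generalized) Wills functional. *Commun. Contemp. Math.*
- Althöfer (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*
- Artstein-Avidan, Klartag, Milman (2004). The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*.
- Banaszczyk (1990). A Beck–Fiala-type theorem for Euclidean norms. *European J. Combin.*
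- Banaszczyk (1998). Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms*.
- Birman, Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*
- Bullins, Guzmán, Martínez-Rubio, Molina (2026). The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
- Cai, Scarlett (2021). On lower bounds for standard and robust Gaussian process bandit optimization. *ICML*.
- Cesa-Bianchi, Conconi, Gentile (2005). A second-order perceptron algorithm. *SIAM J. Comput.*
- Chen, Lucier, Singer, Syrgkanis (2017). Robust optimization for non-convex objectives. *NeurIPS*.
- Dadush, Nikolov, Talwar, Tomczak-Jaegermann (2018). Balancing vectors in any norm. *FOCS*.
- Karmarkar, O'Carroll, Sidford (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
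- Klein, Young (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*
- Lemaréchal, Nemirovskii, Nesterov (1995). New variants of bundle methods. *Math. Program.*
- Levin (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*
- Martínez-Rubio, Guzmán (2026). Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701.
- Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Newman (1965). Location of the maximum on unimodal surfaces. *J. ACM*.
- Reis, Rothvoss (2022). Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.
- Royen (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.*
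- Sessa, Bogunovic, Kamgarpour, Krause (2020). Mixed strategies for robust optimization of unknown objectives. *AISTATS*.
- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
- van der Vaart, van Zanten (2011). Information rates of nonparametric Gaussian process methods. *JMLR*.
- Vitale (1996). The Wills functional and Gaussian processes. *Ann. Probab.*

# Supplementary Material

## A Proof of Lemma 1

We track the potential
$$Z(K,S)=(2\pi)^{-N/2}\int_{\mathbb R^N} e^{-V(y)}\,dy,$$
which is monotone in $K$. Let $M=S^\top S+\nabla^2R\succeq I$ be the Hessian of $F_y$. Fix $v\ne0$ and write $\kappa=\|v\|_{M^{-1}}$ and $\zeta(y)=\langle v,z(y)\rangle$. First-order optimality and Cauchy–Schwarz give, for all $z\in K$,
$$F_y(z)\ge V(y)+\tfrac12\|z-z(y)\|_M^2\ge V(y)+\frac{(\langle v,z\rangle-\zeta(y))^2}{2\kappa^2}.\tag{3}$$
If the algorithm meets $v_t=0$, it stops at once, so this case can be ignored.

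**Appending a row.** By (3), for every $y'\in\mathbb R$,
$$\min_{z\in K}\Big[F_y(z)+\tfrac12(y'-\langle v,z\rangle)^2\Big]\ge V(y)+\frac{(y'-\zeta(y))^2}{2(1+\kappa^2)}.$$
Integrating over $y'$ shows that appending $v^\top$ multiplies $Z$ by at most $\sqrt{1+\kappa^2}$.

**Cutting.** Suppose that $\kappa\le1$. Let $\zeta=\zeta(Y)$ and $\bar\zeta=\mathbb E\zeta=\langle v,c(K,S)\rangle$. We show that every nonempty compact convex $K'\subset K\cap\{\langle v,\cdot\rangle\le\bar\zeta-4\}$ satisfies
$$Z(K',S)\le e^{-1/4}Z(K,S).\tag{4}$$
The argument adapts the familiar proof of Grünbaum's inequality by Jensen's inequality. Define
$$H(s)=\frac{\int\exp\big(-\min\{F_y(z):z\in K,\ \langle v,z\rangle\ge s\}\big)\,dy}{\int e^{-V(y)}\,dy},$$
with $\min\emptyset=+\infty$. The minimum is jointly convex in $(y,s)$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $H$ is log-concave.

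The minimum equals $V(y)$ whenever $\zeta(y)\ge s$. Hence $H(s)\ge H_0(s):=\mathbb P(\zeta\ge s)$. Any real random variable satisfies $\mathbb P(H_0(\zeta)\le u)\le u$ for $u\in[0,1]$. Jensen's inequality therefore gives
$$\log H(\bar\zeta)\ge\mathbb E\log H_0(\zeta)\ge\int_0^1\log u\,du=-1.$$
On the other hand, (3) implies
$$H(\bar\zeta)\le\mathbb E\,e^{-(\bar\zeta-\zeta)_+^2/2},\qquad \frac{Z(K',S)}{Z(K,S)}\le\mathbb E\,e^{-(\zeta-\bar\zeta+4)_+^2/2}.$$
At least one of the two positive parts is always at least $2$, so the two expectations sum to at most $1+e^{-2}$. Since $1+e^{-2}-e^{-1}<e^{-1/4}$, this proves (4).

**Summing over rounds.** Suppose that $K_{T+1}\ne\emptyset$. In both modes $M_t=I+\sum_{j<t}v_jv_j^\top$, and
$$K_{t+1}\subset K_t\cap\{z:\langle v_t,z-c_t\rangle\le-4\}.$$
Put $\kappa_t=\|v_t\|_{M_t^{-1}}$. Cutting and then appending changes $\log Z$ by at most
$$\tfrac12\log(1+\kappa_t^2)-\tfrac14\mathbf 1\{\kappa_t\le1\}\le\log(1+\kappa_t^2)-\tfrac14,$$
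where we used $\frac12\log2>\frac14$. As $\prod_t(1+\kappa_t^2)=\det M_{T+1}$, we get
$$\frac T4\le\log\det M_{T+1}+\log\frac{Z(K_1,S_1)}{Z(K_{T+1},S_{T+1})}.\tag{5}$$

**The range of the potential.** For any $z\in K$, the bound $V(y)\le F_y(z)$ gives $Z(K,S)\ge e^{-R(z)}$. In mode II we have $Z(K_1,S_1)\le1$, so the last term of (5) is at most $r^2/2$.

In mode I the denominator is at least one. For the numerator we use Ball's functional Santaló inequality (see Artstein-Avidan et al., 2004). It states that an even convex function $U$ on $\mathbb R^D$ with $0<\int e^{-U}<\infty$, and its Legendre transform $U^*$, satisfy
$$\int e^{-U}\int e^{-U^*}\le(2\pi)^D.$$
Take $U=\frac12\operatorname{dist}(\cdot,\bar K)^2$, where $\bar K=r\operatorname{conv}\{\pm\psi_i\}\supset K_1$. Then $U^*(g)=\frac12\|g\|^2+r\max_i|\langle g,\psi_i\rangle|$, and so
$$Z(K_1,I)\le\Big(\mathbb E\,e^{-r\max_\theta|G(\theta)|}\Big)^{-1}\le e^{ra+\omega(k_2,a)}.$$
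In both modes (5) contradicts (2). Thus $K_{t+1}=\emptyset$ for some $t\le T$.

**The output.** Emptiness means that every $w\in\Delta(\Theta)$ satisfies
$$\max_{j\le t}f(x_j,w)>\min_{j\le t}f(x_j,w_j)-4L/r\ge\tau^*-4L/r.$$
By the minimax theorem, the restricted game has value at least $\tau^*-4L/r$. ∎

## B Proof of Theorem 2

In both modes $\Gamma\le3T/32$. It therefore suffices to bound the log-determinant in (2) by $T/8$. In case (ii), it is at most $TB^2/L^2=T/16$.

In case (i), the rows are $u_t=A^*\phi(x_t)$. Define the finite-rank positive operators
$$X=\rho^{-2}\sum_t\phi(x_t)\phi(x_t)^*,\qquad Y=\rho^2L^{-2}AA^*,$$
and the contraction $W=(I+X)^{-1/2}X^{1/2}$. The determinant in (2) equals
$$\begin{aligned}\det(I+X^{1/2}YX^{1/2})&\le\det(I+X+X^{1/2}YX^{1/2})\\&=\det(I+X)\det(I+WYW).\end{aligned}$$
Its logarithm is at most $2\gamma_T(k_1,\rho^2)+\operatorname{tr}Y\le T/16+T/16$. Substituting $L$ and $r$ into $4L/r$ gives the stated errors. ∎

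## C Proof of Theorem 3

### C.1 Upper bounds

Statement 1 follows from statement 2, which we prove class by class.

**Classes (a) and (d).** Since $\gamma_T(k_1,\rho^2)\le T/(2\rho^2)$, we may take $\rho=4$. Let $a^2=2\log(32m/T)$. Šidák's inequality gives
$$\mathbb P\big(\max_\theta|G(\theta)|\le a\big)\ge\prod_\theta\mathbb P(|G(\theta)|\le a)\ge(1-e^{-a^2/2})^m\ge e^{-T/16}.$$
Theorem 2(i), in the better of the two modes, proves (a).

For a stationary kernel, $k_2(\theta,\theta')=k((x,\theta),(x,\theta'))$ does not depend on $x$. Each row is a restriction of $f$, so it has $k_2$-norm at most $B$. Theorem 2(ii) proves (d).

**Classes (b) and (e).** There is a constant $C_0=C_0(\nu,d)$ such that, on any subset of $[0,1]^d$,
$$\gamma_T\big(k_{\nu,d},C_0^2T^{-2\nu/d}\big)\le\frac T{64},\qquad \omega\big(k_{\nu,d},C_0T^{-\nu/d}\big)\le\frac T{32}.\tag{6}$$
The second inequality follows from the small-ball bound $\omega(k_{\nu,d},a)\le Ca^{-d/\nu}$ on the cube (van der Vaart and van Zanten, 2011, Lemma 3).

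For the first, let $s=\nu+d/2$. Multiplication by a smooth cutoff maps $H^s(\mathbb R^d)$ boundedly into the $2\pi$-periodic Sobolev space. Hence, on the cube,
$$k_{\nu,d}(x,x')\preceq C\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-s}e^{\mathrm i\langle j,x-x'\rangle}.$$
Hadamard's determinant inequality in these Fourier features gives
$$2\gamma_T(k_{\nu,d},\rho^2)\le\sum_j\log\big(1+CT\rho^{-2}(1+|j|^2)^{-s}\big)\le C'(T/\rho^2)^{d/(2s)}.$$
This proves (6) for large $C_0$.

Now (b) follows from Theorem 2(i). In (e), each row $g(x-\cdot)$ has Matérn norm at most $B$, so Theorem 2(ii) applies.

**Class (c).** We dominate the joint kernel by a product kernel that depends on $T$. Set
$$d=\min\{p,q\},\quad d'=\max\{p,q\},\quad h=T^{-1/d},\quad s=\nu+\tfrac{d+d'}2,\quad s'=\tfrac{\nu+d'}2.$$
On $\mathbb R^d$ and $\mathbb R^{d'}$ respectively, define
$$k^\sharp=h^{-d'}k_{\nu+d'/2,\,d}+h^\nu k_{\nu/2,\,d},\qquad k^\flat(y,y')=k_{\nu/2,\,d'}(y/h,y'/h).$$
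The spectral density of $k^\sharp k^\flat$ is
$$\begin{aligned}\frac{1+h^{2s'}(1+|\xi|^2)^{s'}}{(1+|\xi|^2)^s(1+h^2|\eta|^2)^{s'}}&\ge\frac{2^{-s'}}{(1+|\xi|^2)^s}\left(\frac{1+h^2|\xi|^2}{1+h^2|\eta|^2}\right)^{s'}\\&\ge\frac{2^{-s'}}{(1+|\xi|^2+|\eta|^2)^s}.\end{aligned}$$
The last step uses $s'\le s$ and the inequality $\frac{1+h^2|\eta|^2}{1+h^2|\xi|^2}\le1+\frac{|\eta|^2}{1+|\xi|^2}$, valid for $h\le1$. Extending $f$ to $\mathbb R^{p+q}$ with the same norm, we obtain
$$\|f\|_{k^\sharp k^\flat}\le CB.\tag{7}$$

Information gain is subadditive in the kernel. Adding independent processes shows that $\omega(k+k',a+a')\le\omega(k,a)+\omega(k',a')$. Apply (6) to the two summands of $k^\sharp$. Both have scale $h^\nu$, because $h^{-d'/2}h^{\nu+d'/2}=h^{\nu/2}h^{\nu/2}=h^\nu$. Thus
$$\gamma_T(k^\sharp,C^2h^{2\nu})\le T/32,\qquad\omega(k^\sharp,Ch^\nu)\le T/16.$$

If $q\le p$, use Theorem 2(i) with $k_1=k^\flat$, $k_2=k^\sharp$, $\rho=O(1)$ and $a=Ch^\nu$.

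If $p<q$, use $k_1=k^\sharp$, $k_2=k^\flat$ and $\rho=Ch^\nu$. The supremum of a Matérn process on a unit cube has Gaussian tails. A union bound over $\lceil1/h\rceil^q$ cubes shows that some $a=O(\sqrt{\log(eT)})$ is admissible. This gives the bound with the extra logarithm.

**Removing the logarithm.** Let $p<q$, and suppose the algorithm is given
$$k_2(\theta,\theta')=\langle f(\cdot,\theta),f(\cdot,\theta')\rangle_{k^\sharp}.\tag{8}$$
The row of $x$ is the image of $k^\sharp(\cdot,x)$ under a fixed contraction into $\mathcal H_{k_2}$. With $L=Ch^\nu$, the log-determinant in (2) is therefore at most $2\gamma_T(k^\sharp,L^2)\le T/16$.

We claim that $\omega(k_2,a)\le CB^2/a^2$. Given the claim, take $a=C'B/\sqrt T$ and $r=T/(32a)$. Lemma 1 then gives error $O(Bh^\nu T^{-3/2})$, as required.

To prove the claim, take the singular value decomposition $f=\sum_js_j\,e_j\otimes e_j'$ in the space (7). For independent standard Gaussians $g_j$, the process $G=\sum_js_jg_je_j'$ has covariance (8). The rescaled process $\tilde G=G(h\,\cdot)$ satisfies $\mathbb E\|\tilde G\|_{H^{s'}}^2\le CB^2$.

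For each unit lattice cube $Q$, put $\sigma_Q^2=\mathbb E\|\tilde G\|_{H^{s'}(Q)}^2$. Localization of Sobolev norms gives $\sum_Q\sigma_Q^2\le CB^2$. We show that
$$-\log\mathbb P\big(\sup_Q|\tilde G|\le a\big)\le C\sigma_Q^2/a^2.\tag{9}$$
If $\sigma_Q/a$ is below a small constant, this follows from Markov's inequality and the Sobolev embedding, since $s'>q/2$.

Otherwise, note that $\|\tilde G\|_{H^{s'}(Q)}\le2\sigma_Q$ with probability at least $1/2$. This ball is covered by $\exp(C(\sigma_Q/a)^{q/s'})$ sup-norm balls of radius $a$ (Birman and Solomjak, 1967). By Anderson's inequality, none of them has greater probability than the centered one. Since $q/s'<2$, (9) follows.

Finally, symmetric convex events are positively correlated under a centered Gaussian measure (Royen, 2014). Summing (9) over the cubes proves the claim.

### C.2 Lower bounds

We realize the game of Lemma 5 in each class.

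**Class (a).** Take $\ell=\min\{T,\lfloor\log_4(m/T)\rfloor\}\asymp\Lambda$, so the adversary has at most $m$ actions. Let $\mathcal X$ be the standard basis of $\mathbb R^{8N}$, let $b_{ij}$ be the coordinate functions, and let $\theta_E=\mathbf 1_E/\sqrt\ell\in\mathbb R^N$. Then $f_J$ is a bilinear form with Frobenius norm $\alpha\sqrt{N\ell}$.

On pairs of unit vectors, the SE kernel of unit length-scale is
$$e^{-2}e^{\langle x,x'\rangle}e^{\langle\theta,\theta'\rangle}\succeq e^{-2}\langle x,x'\rangle\langle\theta,\theta'\rangle.$$
So $\alpha=B/(e\sqrt{N\ell})$ is admissible, and Lemma 5 gives error $\Omega(B\sqrt\ell\,T^{-3/2})$.

**Class (d).** Keep $\ell$ and $\theta_E$, and let $\mathcal X$ be the standard basis of $\mathbb R^N$. The function $f(x,\theta)=Be^{-\|x-\theta\|^2/2}$ has norm at most $B$ for the stationary kernel $k_{\rm SE}(x-\theta,x'-\theta')$. At the $i$-th basis vector and $\theta_E$, it equals $B/e+\alpha\mathbf 1\{i\in E\}$, where
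$$\alpha=(B/e)(e^{1/\sqrt\ell}-1)\ge B/(e\sqrt\ell).$$
Additive constants do not affect errors, so Lemma 5(i) gives error $\Omega(B\sqrt\ell/T)$.

**Matérn classes.** Take $\ell=1$, so the adversary has $N=4T$ actions. Fix a smooth compactly supported function $b$ with $0\le b\le b(0)=1$. Disjointly supported translates at scale $h\le1$ in $\mathbb R^d$ satisfy
$$\Big\|\sum_ic_i\,b\big((\cdot-y_i)/h\big)\Big\|_{H^s}\le Ch^{d/2-s}\|c\|_2.\tag{10}$$
For integer $s$ this follows from scaling and disjointness. The general case follows by interpolation.

Place $8N$ disjoint bumps $b_{ij}$ of scale $h_1$ in $[0,1]^p$. Place $N$ disjoint bumps $b_i'$ of scale $h_2$ in $[0,1]^q$, and let $\Theta$ consist of their centers. Set
$$f_J(x,\theta)=\alpha\sum_ib_{i,J_i}(x)\,b_i'(\theta).$$

- In (b), take $h_1\asymp T^{-1/p}$ and $h_2\asymp T^{-1/q}$. Applying (10) in each tensor factor gives $\|f_J\|_k\le C\alpha\sqrt N\,h_1^{-\nu_1}h_2^{-\nu_2}$.
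- In (c), take $h_1=h_2=h\asymp T^{-1/\min\{p,q\}}$. Applying (10) in $\mathbb R^{p+q}$ gives $\|f_J\|_k\le C\alpha\sqrt N\,h^{-\nu}$.
- In (e), use instead $g=\alpha b(\cdot/h_2)$, with $h_2\asymp T^{-1/p}$ and the same $\Theta$. Its norm is at most $C\alpha h_2^{-\nu}$, and the functions $g(\cdot-\theta_i)$ have disjoint supports.

In each case, choose $\alpha$ so that the norm bound equals $B$. Then $\alpha/T\asymp\epsilon_T$. Lemma 5(i) gives statement 3, and Lemma 5(ii) gives statement 4. ∎

## D Proof of Corollary 4

Write $\|g\|_n^2=\lambda\|g\|_k^2+\sum_tg(z_t)^2$. Let $\mu_n$ and $\sigma_n$ be the posterior mean and standard deviation. The self-normalized bound of Abbasi-Yadkori (2012) states that $\|\mu_n-f\|_n\le\sqrt\lambda\,\beta$ with probability at least $1-\delta$.

The function $\hat f$ is the $\|\cdot\|_n$-projection of $\mu_n$ onto a closed convex set containing $f$. Hence $\|\hat f-f\|_n\le\sqrt\lambda\,\beta$, and Cauchy–Schwarz gives $|\hat f(z)-f(z)|\le\beta\sigma_n(z)$ for all $z$.

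Posterior variances decrease with time, and $u\le2\log(1+u)$ on $[0,1]$. By the choice of the $z_t$,
$$n\max_z\sigma_n^2(z)\le\sum_t\sigma_{t-1}^2(z_t)\le2\lambda\sum_t\log\big(1+\lambda^{-1}\sigma_{t-1}^2(z_t)\big)\le4\lambda\gamma_n.$$
Replacing $\hat f$ by $f$ changes any strategy's error by at most $2\|\hat f-f\|_\infty\le4\beta\sqrt{\lambda\gamma_n/n}$. It remains to apply Theorem 3 to $\hat f$. Since $\hat f$ is known, so is the matrix (8). ∎

## E Proof of Lemma 5

Fix a maximizer $x_{ij}$ of each $b_{ij}$. The uniform distribution on the points $x_{i,J_i}$ shows that $\tau^*\ge\alpha\ell/N$.

**(i)** A strategy with $T$ atoms meets the support of $b_{i,J_i}$ for at most $T\le N/4$ indices $i$. Some block therefore contains a set $E$ of $\ell$ indices that it misses. Its payoff against $\theta_E$ is zero, so its error is at least $\alpha\ell/N$.

**(ii)** On query $w$, the oracle takes the smallest $i$ maximizing $\sum_{E\ni i}w[E]$ and returns $x_{i,J_i}$. This is a best response, and together with its row it reveals only $J_i$.

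Condition on the transcript and the algorithm's randomness. The output $\mathcal P$ is then fixed, and the unrevealed $J_i$ remain uniform. Of the $N/(2\ell)$ blocks, at most $T/\ell\le N/(4\ell)$ have more than $\ell$ revealed indices. So there are at least $N/(4\ell)$ disjoint sets $E$ consisting of unrevealed indices.

Since $\sum_{i,j}b_{ij}\le1$, one of these sets satisfies $\sum_{i\in E}\sum_j\mathbb E_{\mathcal P}b_{ij}\le4\ell/N$. The conditional expected payoff against it is at most $\frac\alpha8\cdot\frac{4\ell}N$. The expected error is thus at least $\alpha\ell/(2N)$. ∎

## F Proof of Proposition 6

**(i)** By Carathéodory's theorem, some optimal strategy has finitely many atoms $x_i$. Let $y$ be $T$ times its weight vector. We round $y$ to a nonnegative integer vector with the same sum. Let $s_1\ge s_2\ge\cdots$ be the singular values of $A$, padded with zeros, and put $g_j=(s_1^2\cdots s_j^2)^{1/j}$.

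Suppose $y$ has $j+1$ non-integer coordinates. Then $j\ge1$, because the sum is an integer. Consider the $j$-dimensional space of zero-sum vectors $z$ supported on these coordinates. On this space, the map $\Phi z=\sum_iz_i\phi(x_i)$ has squared Hilbert–Schmidt norm at most $j+1$. Its squared singular values thus have geometric mean at most $2$. By Horn's inequality for products of singular values, some unit vector $z$ in the space satisfies $\|A^*\Phi z\|^2\le2g_j$.

Move to $y+\xi z$, where $\xi$ has mean zero and takes the first positive and first negative values at which another coordinate becomes an integer. Repeat until $y$ is integral. The index $j$ decreases at every step.

Let $D_j$ be the expectation of $\xi^2$ at the step with index $j$, counting zero if that index is skipped. The quantity $\sum_i(y_i-\lfloor y_i\rfloor)(\lceil y_i\rceil-y_i)$ decreases at each step by $\mathbb E\xi^2$ in conditional expectation. Once the index is at most $j$, this quantity is at most $(j+1)/4\le j/2$. Hence $D_1+\dots+D_j\le j/2$.

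The increments are orthogonal and $g_j$ is nonincreasing. Summation by parts and Carleman's inequality give
$$\mathbb E\|A^*\Phi(y_{\rm end}-y_{\rm start})\|^2\le\sum_j2g_jD_j\le\sum_jg_j\le e\sum_js_j^2\le eB^2.$$
Since $\|\psi(\theta)\|\le1$, some outcome $y_{\rm end}/T$ has error at most $\sqrt e\,B/T$.

**(ii)** Fix disjoint smooth bumps $b_1,b_2$ in $x$ and $b_1',b_2'$ in $\theta$, and let $\Theta$ consist of the centers of the latter. Choose an odd multiple $u$ of $1/(2T)$ in $[1/4,3/4]$, and set
$$f=\alpha\big[(1-u)\,b_1b_1'+u\,b_2b_2'\big],$$
where $\alpha$ is a small constant times $B$. The value of this game is $\alpha u(1-u)$. A $T$-uniform strategy with $j$ points in the support of $b_1$ earns at most $\alpha\min\{(1-u)j/T,\ u(1-j/T)\}$. Since $|j/T-u|\ge1/(2T)$, its error is at least $\alpha/(8T)$.

**(iii)** The prescribed learning rate is $\eta=\sqrt{8\log(2)/T}$. Let $\alpha=1/(4\eta T)$ and $f=\alpha(2b_1b_1'+b_2b_2')$, where each bump has a unique maximizer. For large $T$, the norm of $f$ is at most $B$.

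As long as only the maximizer of $b_1$ has been played, the multiplicative weights satisfy
$$w_t[1]/w_t[2]=e^{-2\alpha\eta(t-1)}\ge e^{-1/2}>1/2.$$
That point therefore remains the unique best response for all $T$ rounds. Its worst-case payoff is zero, whereas $\tau^*=2\alpha/3\asymp T^{-1/2}$. ∎
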